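# A Simple Proof of Fully Adaptive Regret Minimization in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the rewards are only known to have an absolute moment of order $1+\epsilon$ bounded by $u$. The main theorem of Genalti et al. (2023) states that, when the optimal arm is truncated non-positive, the algorithm `Adaptive Robust UCB` attains the optimal order of instance-dependent regret without knowing $\epsilon$ or $u$. We give a short, self-contained proof of this theorem, for the same algorithm, under the same assumption and with the same constants. Its only concentration tool is Markov's inequality combined with $e^{z-z^2}\le 1+z$. The data-dependent threshold is eliminated by bounding the trimmed rewards of a suboptimal arm with one deterministic function. The same step shows that the threshold exists.

## 1 Introduction

We consider the stochastic *multi-armed bandit* problem (Auer et al., 2002) with *heavy-tailed* rewards. An agent makes $T$ pulls among $K$ arms. A pull of arm $i\in[K]$ returns an independent sample from a distribution $\nu_i$ with mean $\mu_i$. Let arm $1$ be optimal, let $\Delta_i:=\mu_1-\mu_i$, and let $P_i$ be the number of pulls of arm $i$. The *expected regret* is

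$$R_T=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[P_i].\tag{1}$$

Following Bubeck et al. (2013), we suppose that for some $\epsilon\in(0,1]$ and $u<\infty$,

$$\mathbb E_{\nu_i}\big[|X|^{1+\epsilon}\big]\le u\qquad\forall i\in[K].\tag{2}$$

Given $\epsilon$ and $u$, their `Robust UCB` has regret of order $\sum_{i:\Delta_i>0}(u/\Delta_i)^{1/\epsilon}\log T$, which is optimal. Ignorance of these parameters has a price in general (Genalti et al., 2023; Genalti and Metelli, 2026). However, under the *truncated non-positivity* assumption, due in its loss form to Huang et al. (2022), Theorem 4 of Genalti et al. (2023) recovers the same order with `Adaptive Robust UCB` (`AdaR-UCB`), which uses neither parameter.

The original proof relies on four concentration results: Bernstein's inequality, the inequality of Maurer (2006) for self-bounding functions, and the empirical Bernstein and sample variance inequalities of Maurer and Pontil (2009). The later version of that work (Genalti et al., 2024) retunes the index and again uses self-bounding functions and the empirical Bernstein inequality. Other guarantees under this assumption concern different algorithms. Chen et al. (2025) use a log-barrier method, with a bound in terms of the smallest gap and an extra logarithmic factor. Do and Nguyen (2026) cover a larger class of optimal arms, with an index that trims order statistics and knows the horizon. This note addresses the following question:

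> *Can the regret bound of `AdaR-UCB`, constants included, be derived from one elementary inequality?*

We show that it can. Several ingredients are borrowed. The inequality $e^{z-z^2}\le1+z$ is used by Cesa-Bianchi et al. (2007), and its consequence, Lemma 3, is a simple form of inequalities of Fan et al. (2015) and Mhammedi et al. (2019). The latter also derive an empirical Bernstein bound with a grid of parameters, an idea we use in Lemma 4. Placing an empirical trimming level between deterministic quantiles is an idea found in Lugosi and Mendelson (2021) and, for bandits, in Do and Nguyen (2026), who combine it with binomial and Bernstein bounds. The final count of pulls is that of Auer et al. (2002).

Our contribution is the treatment of the suboptimal arms in Lemma 5. After a change of units, one quantile controls both the existence of the threshold and the trimming bias, and one pointwise inequality removes the threshold from the estimator. This replaces the separate concentration theorems for the threshold, the trimmed mean and the sample variance.

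## 2 Setting

`AdaR-UCB` works in rounds $t=1,\dots,\lfloor T/2\rfloor$ and pulls the selected arm twice in each round. If $T$ is odd, the remaining pull may be arbitrary. We generate the rewards in advance. The variables $X_{i,j},X'_{i,j}\sim\nu_i$, for $i\in[K]$ and $j\ge1$, are all independent, and the $j$-th selection of arm $i$ reveals $X_{i,j}$ and $X'_{i,j}$.

When the arm and the sample size $s$ are fixed, we drop the subscript $i$ from the samples and denote averages by a bar, as in $\overline{f(X)}=\frac1s\sum_{j=1}^sf(X_j)$.

## 3 A Simple Analysis of `Adaptive Robust UCB`

This section states the assumption, the algorithm, the regret bounds and the three lemmas behind them. All proofs are in Appendix A.

### 3.1 The Truncated Non-Positivity Assumption

**Assumption 1** (Truncated Non-Positivity)**.** *The optimal arm satisfies $\mathbb E_{\nu_1}[X\mathbb 1_{\{|X|>M\}}]\le0$ for every $M\ge0$.*

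In words, trimming cannot lower the mean of the optimal arm. The assumption also constrains the other arms. The case $M=0$ gives $\mu_1\le0$, so by (2) and Hölder's inequality,

$$\Delta_i\le-\mu_i\le u^{\frac1{1+\epsilon}}\qquad\forall i\in[K].\tag{3}$$

### 3.2 The Algorithm and Its Regret

Consider an arm $i$ that has been selected $s\ge1$ times before round $t\ge2$, and let $a:=\log(t^4)/s$. Its threshold $\widehat M$, defined after Wang et al. (2021), is a positive solution of

$$F(M):=\frac1s\sum_{j=1}^s\min\left\{\frac{(X'_j)^2}{M^2},1\right\}=9a.\tag{4}$$

Let $Y_j:=X_j\mathbb 1_{\{|X_j|\le\widehat M\}}$, and let $V$ be the sample variance of $Y_1,\dots,Y_s$. The index of the arm is

$$B_{i,s,t}:=\overline Y+2\sqrt{aV}+19a\widehat M.\tag{5}$$

> **Algorithm 1:** `AdaR-UCB` (Genalti et al., 2023)
>
> Set $s_i\leftarrow0$ for all $i\in[K]$. For $t=1,\dots,\lfloor T/2\rfloor$:
> 1. Select $i_t\in\arg\max_{i}B_{i,s_i,t}$.
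> 2. Set $s_{i_t}\leftarrow s_{i_t}+1$, pull $i_t$ twice, and observe $X_{i_t,s_{i_t}}$ and $X'_{i_t,s_{i_t}}$.

The original description leaves three points to be settled.

- **Undefined thresholds.** An arm with $s=0$ has index $+\infty$. The original pseudocode is silent when (4) has no positive solution, and we set the index to $+\infty$ in that case too. Genalti et al. (2024) likewise force exploration so that the threshold can be computed. We never use uniqueness of the solution.
- **The logarithm.** The original pseudocode has $\log(t^4)$, whereas the original analysis has $\log(t^3)$. We cover both by using only
$$3\log t\le sa\le4\log t.\tag{6}$$
- **The sample variance.** If (4) has a solution, then $9a\le1$, so $s\ge2$. The variance may be normalized by $s$ or by $s-1$, since we use only
$$\overline{Y^2}-\big(\overline Y\big)^2\le V\le2\,\overline{Y^2}.\tag{7}$$

**Theorem 1** (Regret of `AdaR-UCB`; Theorem 4 of Genalti et al., 2023)**.** *Under (2) and Assumption 1, for every $T\ge1$,*

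$$R_T\le\sum_{i:\Delta_i>0}\left(216\left(\frac{36u}{\Delta_i}\right)^{\frac1\epsilon}\log T+10\Delta_i\right).$$

Our proof gives $5\Delta_i$ in place of $10\Delta_i$. The worst-case bound follows by the usual application of Hölder's inequality.

**Theorem 2** (Instance-Independent Regret; Theorem 5 of Genalti et al., 2023)**.** *Under (2) and Assumption 1, for every $T\ge2$,*

$$R_T\le2\,T^{\frac1{1+\epsilon}}(216K\log T)^{\frac\epsilon{1+\epsilon}}(36u)^{\frac1{1+\epsilon}}.$$

### 3.3 One Concentration Inequality

Throughout the three lemmas, $s\ge1$ and $t\ge2$ are fixed integers and $a$ satisfies (6).

**Lemma 3** (Basic Inequality)**.** *Let $Z_1,\dots,Z_s$ be bounded i.i.d. random variables with $Z_j\ge-\frac12$. With probability at least $1-t^{-3}$,*

$$\overline Z-\overline{Z^2}<\mathbb E[Z_1]+a.$$

The second moment here is empirical, as is the variance in (5). We can therefore prove optimism without introducing the true variance.

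**Lemma 4** (Index of the Optimal Arm)**.** *Under Assumption 1,*

$$\mathbb P(B_{1,s,t}\le\mu_1)\le(1+2\sqrt s)\,t^{-3}.$$

The factor $1+2\sqrt s$ comes from a crude union bound. It is harmless, because the failure probabilities remain summable over all pairs $s\le t$.

### 3.4 Eliminating the Threshold

For $T\ge2$ and an arm with $\Delta_i>0$, define

$$n_i:=108\left(\frac{36u}{\Delta_i^{1+\epsilon}}\right)^{\frac1\epsilon}\log T\ \ge\ 3888\log T,\tag{8}$$

where the inequality follows from (3).

**Lemma 5** (Index of a Suboptimal Arm)**.** *Under (2) and Assumption 1, if $\Delta_i>0$, $t\le T$ and $s\ge n_i$, then*

$$\mathbb P(B_{i,s,t}\ge\mu_1)\le4t^{-3}.$$

In units where $u=2a$, the gap is at least $40a$, and we show that the index exceeds $\mu_i$ by less than $39a$. With high probability the threshold lies in $(q,1)$, where $-q$ is a low quantile of $\nu_i$. For every $M$ in that interval,

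$$x\mathbb 1_{\{|x|\le M\}}\le x\mathbb 1_{\{-q\le x\le1\}}\qquad\forall x\in\mathbb R,\tag{9}$$

because the right side keeps more positive values and fewer negative ones. Only averages of fixed functions then remain to be controlled.

Lemma 5 also avoids two difficulties in the original argument. That argument evaluates, at the random $\widehat M$, an inequality proved for fixed $M$ (Genalti et al., 2023, Appendix A.5). It also does not count the rounds in which (4) has no solution. Genalti et al. (2024) pay for such rounds with an additional term of order $\Delta_i\log T/\mathbb P_{\nu_i}(X\ne0)$. No such term is needed here, because by (3) a suboptimal arm has mean at most $-\Delta_i$ and so produces enough negative rewards.

## 4 Conclusions

The regret bound of `AdaR-UCB` follows, with its original constants, from Markov's inequality, Hölder's inequality and $e^{z-z^2}\le1+z$. The proof separates two roles of Assumption 1. At $M=\widehat M$ it makes the index of the optimal arm optimistic, and at $M=0$ it ensures that suboptimal arms acquire a threshold in time. Independence between the two samples is used only in Lemma 4, so an analysis without double pulls would need to replace only that lemma.

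## A Proofs of Theoretical Results

We are free to choose the unit of the rewards. Multiplying all rewards by $c>0$ multiplies thresholds, indices, means and gaps by $c$, and multiplies $u$ by $c^{1+\epsilon}$. It leaves $a$, $n_i$ and Assumption 1 unchanged.

### A.1 Proof of Lemma 3

The function $\log(1+z)-z+z^2$ has derivative $z(1+2z)/(1+z)$, so its minimum on $[-\frac12,\infty)$ is $0$, attained at $z=0$. Hence $e^{z-z^2}\le1+z$ on this interval, and

$$\mathbb E\Big[e^{s(\overline Z-\overline{Z^2})}\Big]\le(1+\mathbb E[Z_1])^s\le e^{s\mathbb E[Z_1]}.$$

By Markov's inequality, the claim fails with probability at most $e^{-sa}\le t^{-3}$. □

### A.2 Proof of Lemma 4

Condition on $X'_1,\dots,X'_s$. If there is no threshold, the index is infinite. Otherwise $\widehat M$ is a constant, and we choose the unit so that $\widehat M=1$. The $Y_j$ are then i.i.d. in $[-1,1]$, and their mean $m$ is at least $\mu_1$ by Assumption 1. Set

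$$D:=m-\overline Y\le2,\qquad Q:=\overline{(m-Y)^2}\le4.$$

By (7), $Q\le V+D^2$.

Apply Lemma 3 to $Z_j=(m-Y_j)/k$ for each integer $k\in[4,4+2\sqrt s]$. With probability at least $1-(1+2\sqrt s)t^{-3}$, every such $k$ satisfies $D<Q/k+ka$. Since $1/a\le s$ by (6), we may take $k=4+\lfloor\sqrt{Q/a}\rfloor$, which gives

$$D<4a+2\sqrt{aQ}.$$

If $D>16a$, then squaring and using $D^2\le2D$ yields $(D-4a)^2<4aV+8aD$, and therefore

$$(D-16a)^2<D^2-16aD<4aV.$$

In all cases, $D\le16a+2\sqrt{aV}$. Thus $B_{1,s,t}=m-D+2\sqrt{aV}+19a>m\ge\mu_1$. □

### A.3 Proof of Lemma 5

**The unit.** By (6) and (8),

$$27a\le\left(\frac{\Delta_i^{1+\epsilon}}{36u}\right)^{\frac1\epsilon}\le1.$$

Choose the unit so that $u=2a$. Then $(\Delta_i/a)^{1+\epsilon}\ge72\cdot27^\epsilon\ge40^{1+\epsilon}$, because $72/40\ge40/27\ge(40/27)^\epsilon$. With (3), this gives

$$-\mu_i\ge\Delta_i\ge40a.\tag{10}$$

**The quantile.** Let $X\sim\nu_i$. Since $0<18a<1$, there is a real $q$ with

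$$\mathbb P(X<-q)\le18a\le\mathbb P(X\le-q).$$

By Hölder's inequality,

$$\mathbb E\big[|X|\mathbb 1_{\{X<-q\}}\big]\le(2a)^{\frac1{1+\epsilon}}(18a)^{\frac\epsilon{1+\epsilon}}=2a\cdot9^{\frac\epsilon{1+\epsilon}}\le6a.\tag{11}$$

We have $q>0$, since otherwise (11) would give $-\mu_i\le6a$, contrary to (10). We also have $q<1$, since $\mathbb P(X\le-1)\le u=2a$. Define

$$h(x):=x\mathbb 1_{\{-q\le x\le1\}},\qquad\phi(x):=\min\{x^2,1\},\qquad\xi(x):=\mathbb 1_{\{x\le-q\}}.$$

Then $h(x)^2\le\phi(x)\le|x|^{1+\epsilon}$. By (11), (2) and the choice of $q$, respectively,

$$\mathbb E[h(X)]\le\mu_i+6a,\qquad\mathbb E[\phi(X)]\le2a,\qquad\mathbb E[\xi(X)]\ge18a.$$

**Four averages.** Apply Lemma 3 to each variable in the first column below. With probability at least $1-4t^{-3}$, all four conclusions hold.

| $Z_j$ | $Z_j-Z_j^2$ is at least | $\mathbb E[Z_j]+a$ is at most | Conclusion |
|---|---|---|---|
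| $-\frac12\xi(X'_j)$ | $-\frac34\xi(X'_j)$ | $-8a$ | $\overline{\xi(X')}>10a$ |
| $\frac12\phi(X'_j)$ | $\frac14\phi(X'_j)$ | $2a$ | $\overline{\phi(X')}<8a$ |
| $\frac12\phi(X_j)$ | $\frac14\phi(X_j)$ | $2a$ | $\overline{\phi(X)}<8a$ |
| $\frac12h(X_j)$ | $\frac12h(X_j)-\frac14\phi(X_j)$ | $\frac12\mu_i+4a$ | $\overline{h(X)}<\mu_i+8a+\frac12\overline{\phi(X)}$ |

**The index.** The first two rows give

$$F(q)\ge\overline{\xi(X')}>9a>\overline{\phi(X')}=F(1).$$

As $F$ is continuous and non-increasing, (4) has a solution, and every solution lies in $(q,1)$. Hence $Y_j\le h(X_j)$ by (9), and $Y_j^2\le\phi(X_j)$. The last two rows and (7) now give $\overline Y<\mu_i+12a$ and $V<16a$. By (5) and (10),

$$B_{i,s,t}<\mu_i+12a+8a+19a=\mu_i+39a<\mu_1.\qquad\square$$

### A.4 Proof of Theorem 1

The case $T=1$ is trivial, so let $T\ge2$. Fix an arm with $\Delta_i>0$ and let $n:=\lceil n_i\rceil$. By (8), $n>14^2$.

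Arm $i$ is selected at most $n$ times while $s_i<n$. Any other selection occurs in a round $t>n$ with $n\le s_i<t$ and $B_{i,s_i,t}\ge B_{1,s_1,t}$. In such a round, either $B_{1,s,t}\le\mu_1$ for some $1\le s<t$, or $B_{i,s,t}\ge\mu_1$ for some $n\le s<t$. By Lemmas 4 and 5, this has probability at most $t(5+2\sqrt t)t^{-3}\le7t^{-3/2}$.

The expected number of selections of arm $i$ is therefore at most

$$n+\sum_{t>n}7t^{-3/2}\le n+\frac{14}{\sqrt n}\le n_i+2.$$

Each selection consists of two pulls, and at most one pull is left over. Thus

$$\mathbb E[P_i]\le2n_i+5.\tag{12}$$

Since $2n_i\Delta_i=216(36u/\Delta_i)^{1/\epsilon}\log T$, substituting (12) into (1) proves the theorem. □

### A.5 Proof of Theorem 2

By (8) and (12), $\mathbb E[P_i]\le4n_i$ whenever $\Delta_i>0$. Hence

$$R_T\le\sum_{i:\Delta_i>0}\Delta_i(4n_i)^{\frac\epsilon{1+\epsilon}}\,\mathbb E[P_i]^{\frac1{1+\epsilon}}=(432\log T)^{\frac\epsilon{1+\epsilon}}(36u)^{\frac1{1+\epsilon}}\sum_{i:\Delta_i>0}\mathbb E[P_i]^{\frac1{1+\epsilon}}.$$

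By Hölder's inequality and $\sum_iP_i\le T$, the last sum is at most $K^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}$. Finally, $432^{\frac\epsilon{1+\epsilon}}\le2\cdot216^{\frac\epsilon{1+\epsilon}}$. □
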